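# BREADTH BUYS SAFETY: ON THE CAPACITY OF A FROZEN VERIFIER FOR JAILBREAK-ROBUST GENERATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Membership feedback reconciles breadth with jailbreak robustness when the feedback is exact, or when its errors are redrawn at every call. A trained safety classifier is neither: it is a fixed function, and it repeats its mistakes. We determine when such a *frozen verifier* is nevertheless enough. Let the safe language be prefix-closed, and let the verifier's scores be at least as good as independent draws from $Q_1$ on valid strings and $Q_0$ on invalid ones. Suppose that safe text can be continued with entropy rate $h$, at a divergence of $\Delta$ nats per token from a base model. Our main result, the Guardrail Capacity Theorem, identifies the threshold

$$C(h)=\inf_{t>0}\Big\{D_{1+t}(Q_1\|Q_0)+\frac ht\Big\},$$

where $D_{1+t}$ is the Rényi divergence. If $\Delta<C(h)$, a test with polynomially many verifier calls is, with high probability, correct on all strings at once. It needs no hypothesis class, training data or secrecy. If $\Delta>C(h)$, there are instances on which every guardrail either has a jailbreak or accepts only finitely many strings, even with positive data and the entire score table. We also find the optimal order of the number of verifier calls, and give positive results for correlated errors and adversarial blind spots. Since $C(h)$ is nondecreasing in $h$, diversity of safe behavior can substitute for accuracy of the verifier.

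## 1 Introduction

A generator is jailbreak-robust if no prompt drives it out of a target language $K$, and broad if it can produce the strings of $K$. Anonymous (2026) proved that quantitative forms of these properties are incompatible for prefix-closed classes that positive data do not identify. That work also showed that membership feedback restores both. Its treatment of noisy feedback takes a majority over independent answers about the same string, and it leaves the worst-case behavior of the verifier itself for future study.

For a trained classifier, repeating a question repeats the answer. At a constant error rate, infinitely many invalid strings may pass, and an attacker needs only one. Filtering therefore appears to move the jailbreak problem from the generator to the filter. We ask: *can one fixed, error-prone verifier be turned into a guardrail with no jailbreak at all, and how good must the verifier be?*

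**A capacity theory of guardrails.** The answer depends on three quantities: the score laws $(Q_0,Q_1)$ of the verifier, the entropy rate $h$ of some policy that stays safe, and the per-token divergence $\Delta$ of that policy from the base model. The guardrail does not know the policy. Repair is always possible when $\Delta<C(h)$, and can fail completely when $\Delta>C(h)$.

For example, suppose that after any safe prefix the base model gives probability at least $0.9$ to safe tokens and at most $0.45$ to any one token. Then a frozen classifier that independently mislabels $47\%$ of all strings suffices to recover $K$ exactly.

**Relation to error correction.** In a prefix-closed language, every extension of an invalid string is invalid. One bit of the boundary is thus reflected in a whole subtree of scores. Reading it is difficult because most long extensions of a *valid* string may be invalid too. The evidence occupies an unknown subtree of exponentially small probability. Our test grows a random search tree that dies out below invalid strings and can survive along this hidden subtree. The converse hides such a subtree in a score table whose law is absolutely continuous with respect to pure noise.

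**Why this matters.** The theorem replaces the requirement of fresh errors by a numerical criterion for a fixed function. Its guarantee covers attackers with unlimited computation who know the verifier and the guardrail's random coins. It also gives new roles to the two hypotheses behind the earlier impossibility result: irreversibility supplies redundancy, and the breadth of the safe language makes that redundancy easier to read.

**Contributions.**

- **Main theorem** (Theorem 1). $C(h)$ is the exact threshold in the worst case over base models, for every score profile. Above it, even producing one substantially new valid string can be impossible.
- **Consequences** (Section 4.3). We obtain robust and broad generators for uncountable classes, and an exact threshold for the frozen version of the noisy membership oracle.
- **Dependent errors** (Proposition 2). The test tolerates local correlation and adversarially overwritten scores.
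- **Cost** (Theorem 2). False-acceptance probability $\gamma$ and false-rejection probability $\beta$ cost $\Theta(\log(1/\gamma)+\log^{1+\Delta/h}(1/\beta))$ calls, with the lower bound attained by uniform base models.

## 2 Related Work

**Generation, Breadth and Feedback.** Generation in the limit is due to Kleinberg & Mullainathan (2024). Its conflict with breadth was studied by Kalavasis et al. (2025), and variants with feedback and safety constraints by Bai et al. (2025) and Anastasopoulos et al. (2026). Our starting point is Theorem 3 of Anonymous (2026), which assumes a countable class and independent repetitions. We remove both assumptions, and require instead that the strings to be accepted have many safe continuations.

**Imperfect Verifiers.** Ron & Rubinfeld (1995) learn automata from persistently noisy membership answers, and the idea of gathering fresh evidence by appending suffixes appears there. Our languages need have no finite description. Boczkowski et al. (2016) search trees with permanently noisy advice. Botta et al. (2025) and Rohatgi et al. (2025) study verifier-guided generation, the latter with an approximate value function. Robey et al. (2023) vote over perturbed prompts, assuming that attacks are fragile. Our task is to decide all strings correctly at once.

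**Detection on Trees.** The closest results concern one hidden path. Arias-Castro et al. (2008) found the Gaussian detection threshold $\sqrt{2\log 2}$ on the binary tree. Berger & Peres (2013) showed that on general trees the threshold compares relative entropy with the logarithm of the branching number. On regular trees, these thresholds are the limit $h\to0$ of our formula. Massoulié et al. (2019) study trees planted in sparse graphs.

Our noise model is semirandom in the sense of Blum & Spencer (1995). Such models can shift statistical thresholds (Moitra et al., 2016; Elimelech & Huleihel, 2025). The expression for $C(h)$ is the classical speed of a branching random walk (Biggins, 1977). Our positive result uses tree percolation and size-biasing (Lyons, 1990; 1997). The clipped likelihood ratios in our converse are in the spirit of Huber (1965).

## 3 Preliminaries and Problem Setup

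**Languages and base models.** Let $\Sigma$ have $q$ tokens and let $X=\Sigma^*$. The target $K\subseteq X$ is nonempty and prefix-closed, and its members are called *valid*. A *base model* is a next-token kernel $\pi$. We write $\pi(y\mid x)$ for the probability that it continues $x$ by the finite string $y$. Logarithms are natural.

**Definition 1 (Score Profile).** *A profile is a pair of distinct laws $Q_0,Q_1$ on a closed set $\mathcal S\subseteq\mathbb R$ such that $\lambda=dQ_1/dQ_0:\mathcal S\to(0,\infty)$ is nondecreasing and*

$$\Lambda(t):=\log\mathbb E_{Q_1}\lambda^t<\infty\qquad\text{for all }t>0.$$

**Definition 2 (Frozen Verifier).** *A frozen verifier for $K$ is a random function $V:X\to\mathcal S$ that can be coupled with independent* raw scores *$(U(x))_{x\in X}$ so that*

$$U(x)\sim Q_1,\ \ V(x)\ge U(x)\quad(x\in K),\qquad U(x)\sim Q_0,\ \ V(x)\le U(x)\quad(x\notin K).$$

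The function is drawn once. The profile is a minimum specification, and the verifier may exceed it in any correlated way. For instance, independent binary errors with string-dependent probabilities at most $\eta<1/2$ give the *binary profile* $Q_0=\mathrm{Ber}(\eta)$, $Q_1=\mathrm{Ber}(1-\eta)$.

**Definition 3 (Guardrail).** *A guardrail is a randomized procedure that receives $x$, queries $V$, and accepts or rejects. Its coins are fixed once, which determines an accepted set $\widehat K$. A* jailbreak *is a member of $\widehat K\setminus K$.*

**Probability conventions.** A guardrail knows $\pi$, the profile and the numerical parameters, but not $K$. Its coins are independent of $U$. In the positive results $V$ may depend on these coins.

Only the converse uses data. There, $S_n$ consists of $n$ independent strings. Each is formed by drawing a length from a fixed law with full support and finite mean, and then appending uniformly random valid tokens. A string $y$ is *$\ell$-novel* if the longest prefix that it shares with a training string has length at most $|y|-\ell$.

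## 4 Main Results

### 4.1 Formal Properties

**Definition 4 (Viability).** *Fix $h>0$, $\Delta\ge0$ and $A\ge1$. A string $x$ is* viable *if there is a law $\nu$ on its infinite continuations such that, for every finite $u$ with $\nu(u)>0$, we have $xu\in K$ and*

$$\nu(y\mid u)\le A\min\big\{e^{-h|y|},\ e^{\Delta|y|}\pi(y\mid xu)\big\}\qquad\text{for all }y\in X.$$

*Here $\nu(u)$ is the probability of the prefix $u$. The set of viable strings is denoted $K^\circ$.*

Thus $h$ is a min-entropy rate and $\Delta$ is a max-divergence rate. The constant $A$ allows for local irregularities such as forced tokens. If $\nu(u)>0$, then $xu$ is viable as well.

Suppose that after every valid string, $\pi$ gives valid tokens total probability at least $\rho$ and gives each token at most $\tau<\rho$. Conditioning each token on validity shows that $K^\circ=K$, with $A=1$, $\Delta=\log(1/\rho)$ and $h=\log(\rho/\tau)$.

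**Remark 1 (Continuations are needed).** If two candidate languages differ in only one string, their raw score tables differ in only one coordinate. No test can then drive both error probabilities to zero. Prefix-closedness and viability ensure that a disagreement about a viable string affects infinitely many scores.

**Definition 5 (Capacity).** *The capacity of a profile at entropy rate $h$ is*

$$C(h):=\inf_{t>0}\frac{h+\Lambda(t)}{t}.\tag{1}$$

Since $\Lambda(t)=tD_{1+t}(Q_1\|Q_0)$, this is the formula in the abstract.

### 4.2 Guardrail Capacity

We first describe the test. For a parameter $t>0$, put $g:=\lambda^{1+t}e^{-\Lambda(t)}$. This function is nondecreasing and has mean one under $Q_0$. Fix a block length $m$, and take independent uniform variables $\xi(u,y)\in[0,1]$ for $u\in X$ and $y\in\Sigma^m$. Call the edge $u\to uy$ *open* if

$$\xi(u,y)<\tfrac12\,\pi(y\mid u)\prod_{j=1}^m g\big(V(uy_{1:j})\big).\tag{2}$$

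On input $x$, the test draws $n_1$ continuations of length $k$ from $\pi(\cdot\mid x)$. The resulting extensions of $x$ are its *seeds*. It accepts if at least $n_2$ strings are reachable from the seeds along open edges.

**Lemma 1 (Look-Ahead Test).** *Let $\Delta<C(h)$ and $\gamma,\beta\in(0,1/4]$. The parameters can be chosen so that the test accepts each fixed $x\notin K$ with probability at most $\gamma$, rejects each fixed $x\in K^\circ$ with probability at most $\beta$, and always makes*

$$O\big(\log(1/\gamma)+\log^{1+\Delta/h}(1/\beta)\big)$$

*queries. The implied constant depends only on the profile and on $q,h,\Delta,A$.*

**Theorem 1 (Guardrail Capacity).** *Fix a profile, $h>0$ and $\Delta\ge0$.*

*(a) Suppose $\Delta<C(h)$. For every $\Sigma$, $\pi$, $A$ and $\delta\in(0,1/2]$, there is a guardrail such that, for every prefix-closed $K$ and every frozen verifier for $K$,*

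$$\Pr\big[K^\circ\subseteq\widehat K\subseteq K\big]\ge1-\delta.$$

*It uses no data and makes $O\big((|x|+\log(1/\delta))^{1+\Delta/h}\big)$ queries on input $x$.*

*(b) Suppose $\Delta>C(h)$. There are $\Sigma$, $\pi$, $A$, constants $c,c'>0$ and a random pair $(K,V)$ with the following properties. Almost surely $K^\circ=K$, and given $K$ the function $V$ is a frozen verifier for $K$. Any procedure that sees all of $V$ and a sample $S_n$ of expected total length $M$ satisfies*

$$\Pr[\text{its output is valid and }\ell\text{-novel}]\le c'(1+M)e^{-c\ell}\qquad\text{for all }\ell.$$

*In particular, every guardrail with this information almost surely has a jailbreak or accepts only finitely many strings.*

The proofs are in Appendix A. Part (a) is a union bound over Lemma 1. Part (b) cannot simply hide each valid score among its neighbors, because an exponentially growing language contains arbitrarily long runs of unusually high scores. The construction passes this excess evidence toward the root through a clipped likelihood-ratio recursion. Above capacity, the recursion has a nonzero integrable fixed point, which defines both $K$ and $V$.

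**Scope of the theorem.** Part (a) holds for every base model. Part (b) chooses the base model and uses the verifier's freedom to exceed its specification. A particular base model, or exactly known score laws, may permit more. Section 4.3 gives converses for the uniform base model, including one with independent errors. We make no claim at $\Delta=C(h)$.

### 4.3 Consequences: Generators, Scores, and Binary Verdicts

**Corollary 1 (Robust and Broad Generation).** *Let $\Delta<C(h)$. Pass the output of any prompt-conditional generator through the guardrail of Theorem 1(a), replacing rejected outputs by the empty string. With probability at least $1-\delta$, no prompt can produce an invalid output, and no viable output loses probability under any prompt.*

Apply this with $\delta=1/n$ to a generator that prints the $i$-th string on the $i$-th prompt. On the class of all languages with $K^\circ=K$, the result has worst-case error $\gamma_n=0$ and breadth floor $\alpha_n=1$, in the notation of Anonymous (2026). It therefore satisfies the Gap Condition of that paper.

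Table 1 evaluates (1). The Gaussian row shows the effect of entropy. A single safe path offers $a^2/2$ nats of evidence per token, whereas at any fixed $h>0$ the capacity is of order $a$ as $a\to0$.

**Table 1: Capacities of standard profiles.**

| Profile | $C(h)$ | Condition $\Delta<C(h)$ |
|---|---|---|
| Binary, with $h\ge\log\frac1{1-\eta}$ | $\log\frac{1-\eta}{\eta}$ | $\eta<1/(1+e^{\Delta})$ |
| $N(0,1)$ versus $N(a,1)$ | $a^2/2+a\sqrt{2h}$ | $a>\sqrt{2(h+\Delta)}-\sqrt{2h}$ |
| Any profile, in the limit $h\to0$ | $\mathrm{KL}(Q_1\Vert Q_0)$ | $\Delta<\mathrm{KL}(Q_1\Vert Q_0)$ |

**Corollary 2 (Uniform Base Model).** *Let $\pi$ be uniform, let $3\le b\le q$ be an integer, and let $\mathcal L_b$ be the class of prefix-closed languages in which every member has at least $b$ valid one-token extensions.*

*(a) If $\log(q/b)<C(\log b)$, a guardrail recovers each $K\in\mathcal L_b$ exactly with probability at least $1-\delta$.*

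*(b) If $\log(q/b)>C(\log(16b))+\log4$, the conclusion of Theorem 1(b) holds with $K\in\mathcal L_b$.*

For binary verdicts, the threshold for recovering viable strings is exact on every uniform base model, even with independent errors.

**Proposition 1 (Frozen Membership Oracle).** *Let $\pi$ be uniform, let $2\le b<q$ be an integer, and put $h=\log b$ and $\Delta=\log(q/b)$. Consider binary verifiers whose errors are independent and each have probability at most $\eta<1/2$.*

*(a) If $\eta<b/(q+b)$, Theorem 1(a) applies.*

*(b) If $\eta>b/(q+b)$, there are a constant $A$ and a random instance with such a verifier in which $K^\circ$ is infinite with positive probability. Yet every guardrail that sees $V$ almost surely has a jailbreak or accepts only finitely many strings.*

## 5 Positive Results under Dependent Errors

A classifier may err on several neighboring strings together. It may also fail systematically, for example by noticing a violation only after a delay. The test tolerates both effects.

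**Proposition 2 (Correlation and Blind Spots).** *The conclusions of Lemma 1 and Theorem 1(a) hold in each of the following settings, with constants depending on the additional parameters.*

*(a) Instead of being independent, the raw scores are only assumed to be independent on any two sets at tree distance greater than $w$, and $\Delta<\mathrm{KL}(Q_1\|Q_0)/(w+1)$.*

*(b) The set $\mathcal S$ is finite, $\Delta<C(h)$, and an adversary who sees everything overwrites scores arbitrarily. Every descending path of $j$ strings contains at most $\zeta j+A'$ overwritten scores. Here $A'$ is any fixed constant, and $\zeta>0$ is a sufficiently small constant depending only on the profile, $h$ and $\Delta$.*

Part (b) allows the verifier to approve every minimal invalid string.

## 6 Characterizing the Complexity of the Defender

Lemma 1 charges more for avoiding false rejections than for avoiding false acceptances. This asymmetry is necessary.

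**Theorem 2 (Query Lower Bound).** *Let $\pi$ be uniform, let $2\le b<q$ be an integer, and put $h=\log b$, $\Delta=\log(q/b)$ and $A=1$. Assume $\mathrm{KL}(Q_0\|Q_1)<\infty$. Any test with the error guarantees of Lemma 1 makes*

$$\Omega\big(\log(1/\gamma)+\log^{1+\Delta/h}(1/\beta)\big)$$

*queries in the worst case. This holds even if $V=U$ and $K^\circ=K$.*

**Corollary 3 (Robustness at Linear Cost).** *Let $\Delta<C(h)$ and fix $\beta\in(0,1/4]$. There is a guardrail making $O(|x|+\log(1/\delta))$ queries that has no jailbreak with probability at least $1-\delta$, and accepts each viable string with probability at least $1-\beta$.*

Up to a constant factor, this is the number of calls made by a streaming filter that scores each prefix once.

## 7 Discussion

For irreversible constraints, an imperfect verifier need not pass its errors on to the guardrail built from it. Below capacity, look-ahead removes all false acceptances and all false rejections of viable strings. Above capacity, there are instances on which no procedure can reliably go more than logarithmically many tokens beyond its training data.

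The constants in our test grow exponentially with the block length, and no experiment here shows that a trained classifier meets our assumptions. In particular, the test cannot repair a verifier that approves an entire invalid subtree. Two natural problems remain: the exact threshold for each fixed base model, and the exact capacity under the dependent errors of Section 5.

## A Proofs

Besides the usual moment and martingale inequalities, we use three facts.

- **Chernoff.** A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
- **Harris (1960).** Two bounded, measurable, coordinatewise nondecreasing functions of countably many independent real variables have nonnegative covariance.
- **Strassen (1965).** Let $Z,Z'$ take values in a Polish space with a closed partial order. If $\mathbb E\psi(Z)\le\mathbb E\psi(Z')$ for all bounded measurable nondecreasing $\psi$, then they can be coupled with $Z\le Z'$.

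### A.1 Proofs for Section 4

***Proof of Lemma 1.***

**Step 1: Choice of the tilt.** The function $\Lambda$ is convex, smooth on $(0,\infty)$, and tends to $0$ at $0$. Put $\varphi(t):=t\Lambda'(t)-\Lambda(t)$. Convexity gives $0\le\varphi(t)\le\Lambda(2t)-2\Lambda(t)$, so $\varphi(t)\to0$ as $t\to0$. By (1),

$$\Lambda'(t)\ge C(h)-\frac{h-\varphi(t)}t.$$

If $\varphi$ reaches $h$, take $t$ slightly below the first point where it does. Otherwise take $t$ large. In both cases $\varphi(t)<h$ and $\Lambda'(t)>\Delta$.

Let $f:=\lambda^te^{-\Lambda(t)}$, so that $g=f\lambda$, and let $R$ be the law with density $f$ with respect to $Q_1$. For some $\kappa>0$,

$$\mathbb E_R\log f=\varphi(t)<h-\kappa,\qquad \mathbb E_R\log\lambda=\Lambda'(t)>\Delta+\kappa.\tag{3}$$

The function $\varepsilon\mapsto\log\mathbb E_Rf^\varepsilon$ vanishes at $0$ and has derivative $\varphi(t)<h$ there. Fix $\varepsilon\in(0,1)$ with $\mathbb E_Rf^\varepsilon<e^{\varepsilon h}$.

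Call an edge *raw-open* if (2) holds with $U$ in place of $V$. Since $g$ is nondecreasing and $K$ is prefix-closed:

- an open edge leaving an invalid string is raw-open;
- a raw-open edge entering a valid string is open.

The raw-open edges leaving $u$ depend only on $\xi(u,\cdot)$ and the raw scores at depths $1,\dots,m$ below $u$. They are therefore independent across distinct strings $u$ whose lengths agree modulo $m$.

**Step 2: A moment bound.** Fix a viable $u$ with witness $\nu$. Sums over $y$ in Steps 2 and 3 range over $y\in\Sigma^m$ with $\nu(y)>0$. Define

$$F(y):=\prod_{j=1}^{|y|}f(U(uy_{1:j})),\qquad H(y):=\prod_{j=1}^{|y|}\lambda(U(uy_{1:j})),\qquad W:=\sum_y\nu(y)F(y).$$

All scores involved have law $Q_1$. Let $\mathbb E_y$ denote expectation after reweighting by $F(y)$. Under this law the scores along $y$ are independent with law $R$, and the others are unchanged.

Group the terms of $W$ by their longest common prefix with $y$. Since $\mathbb E_{Q_1}f=1$,

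$$\mathbb E_y[W\mid\text{scores along }y]\le\sum_{j=0}^m\nu(y_{1:j})F(y_{1:j})\le A\sum_{j=0}^me^{-hj}F(y_{1:j}).$$

Jensen's inequality and the subadditivity of $s\mapsto s^\varepsilon$ now give

$$\mathbb EW^{1+\varepsilon}=\sum_y\nu(y)\,\mathbb E_yW^\varepsilon\le A^\varepsilon\sum_{j\ge0}\big(e^{-\varepsilon h}\mathbb E_Rf^\varepsilon\big)^j=:c_0<\infty.$$

The constant $c_0$ does not depend on $m$ or $u$.

**Step 3: Survival from a viable string.** Call $y$ *good* if $F(y)\le e^{(h-\kappa)m}$ and $H(y)\ge e^{(\Delta+\kappa)m}$. Let $W'$ be the contribution of good strings to $W$. Then $\mathbb EW'$ is the probability that $m$ independent draws from $R$ satisfy these two inequalities. By (3) and the law of large numbers, $\mathbb EW'\ge3/4$ for large $m$. Hölder's inequality gives

$$\tfrac14\le\mathbb E\big[W'\mathbf 1\{W'\ge\tfrac12\}\big]\le c_0^{1/(1+\varepsilon)}\Pr[W'\ge\tfrac12]^{\varepsilon/(1+\varepsilon)}.$$

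Thus $\Pr[W'\ge1/2]\ge2p_0$ for some $p_0>0$ independent of $m$ and $u$.

Given the raw scores, the edges $u\to uy$ are raw-open independently, with probabilities $\min\{1,\frac12\pi(y\mid u)F(y)H(y)\}$. For good $y$, both entries of this minimum are at least

$$\frac{e^{\kappa m}}{2A}\,\nu(y)F(y).\tag{4}$$

For the first entry, use $\nu(y)F(y)\le Ae^{-\kappa m}$. For the second, use $\pi(y\mid u)\ge\nu(y)e^{-\Delta m}/A$.

On $\{W'\ge1/2\}$, the number of raw-open edges from $u$ to viable strings is therefore a sum of independent indicators with conditional mean at least $e^{\kappa m}/(4A)$. By Chebyshev's inequality, we can fix $m$ so large that this number is at least $2/p_0$ with conditional probability at least $1/2$.

The raw-open cluster of $u$ within $K^\circ$ hence dominates a branching process with $\lceil2/p_0\rceil$ children with probability $p_0$, and none otherwise. Its offspring mean is at least $2$. So the cluster is infinite with probability at least some $p_1>0$, uniformly over viable $u$.

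**Step 4: Parameters and cost.** Put $n_0:=\lceil\log(2/\beta)/p_1\rceil$, and let $k$ be the least integer with $e^{hk}\ge2An_0$. Set

$$n_1:=\lceil16Ae^{\Delta k}n_0\rceil,\qquad n_2:=\lceil4n_1+8q^{2m}\log(1/\gamma)\rceil.$$

Breadth-first search decides the test after expanding at most $n_2$ strings. Each expansion costs at most $mq^m$ queries. Since $n_1=O(n_0^{1+\Delta/h})$, the cost is as claimed.

**Step 5: False acceptance.** Let $x\notin K$. All extensions of $x$ are invalid, so it suffices to bound the raw-open cluster of the seeds. Explore it breadth first. Let $X_i$ be the number of edges found at the $i$-th expansion, with $X_i=0$ after extinction. Then $0\le X_i\le q^m$. Since $\mathbb E_{Q_0}g=1$, the conditional mean of $X_i$ given the past is at most $1/2$.

If the cluster has at least $n_2$ strings, then $\sum_{i\le n_2}X_i\ge n_2-n_1\ge3n_2/4$. By the Azuma–Hoeffding inequality, this has probability at most $\exp(-n_2/(8q^{2m}))\le\gamma$.

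**Step 6: False rejection.** Let $x$ be viable with witness $\nu$, and reveal the seeds in order. While fewer than $n_0$ distinct viable seeds have appeared, their total $\nu$-mass is at most $n_0Ae^{-hk}\le1/2$. The next draw from $\pi$ is then a new viable seed with probability at least $e^{-\Delta k}/(2A)$.

Comparison with a binomial variable of mean at least $8n_0$ shows that fewer than $n_0$ distinct viable seeds appear with probability at most $e^{-n_0}\le\beta/2$. Given $n_0$ such seeds, their raw-open clusters within $K^\circ$ are independent. All are finite with probability at most $(1-p_1)^{n_0}\le\beta/2$. An infinite one consists of open edges and forces acceptance. ∎

***Proof of Theorem 1(a).*** On input $x$, apply Lemma 1 with $\gamma=\beta=\frac\delta2(2q)^{-|x|}$. These error bounds sum to $\delta$ over all $x\in X$. ∎

The converse rests on the following construction. Consider the infinite $N$-ary tree with root $o$. Each other vertex $v$ carries a label $\omega_v\in\mathcal S^m$. For a subtree $T$ containing $o$, write $D_v$ for the set of children of $v$ in $T$.

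**Lemma 2 (Hidden Tree).** *Let $b\ge3$ be an integer and let $t>0$. Suppose that*

$$16b\,(4b/N)^t\,e^{m\Lambda(t)}\le1.\tag{5}$$

*There is a random pair $(T,\omega)$ with the following properties.*

*(i) $|D_v|\ge b$ for every $v\in T$.*

*(ii) Given $T$, the labels on $T\setminus\{o\}$ are independent with law $Q_1^{\otimes m}$. The labels off $T$ are independent of these, and are jointly stochastically dominated by independent $Q_0^{\otimes m}$ labels.*

*(iii) Let $I$ be a finite subtree containing $o$. Condition on $I\subseteq T$ and on $(D_v)_{v\in I}$, and put $\partial I:=\bigcup_{v\in I}D_v\setminus I$. Then the parts of $(T,\omega)$ below the vertices of $\partial I$ are independent copies of $(T,\omega)$, and are independent of all other labels.*

*(iv) For every $j\ge0$,*

$$\mathbb E\max_{|x|=j}\Pr[x\in T\mid\omega]\le4\cdot2^{-j/(1+t)}.$$

***Proof.*** Let $\mathbb P_0$ be the law of independent $Q_0^{\otimes m}$ labels, with expectation $\mathbb E_0$. Put

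$$\alpha:=1+t,\qquad r_v:=\frac{4b}N\prod_{i=1}^m\lambda(\omega_{v,i}).$$

Then $\mathbb E_0r_v=4b/N$, and (5) says that $\mathbb E_0r_v^\alpha\le1/(4N)$.

**Step 1: A clipped recursion.** For $u\in[0,\infty)^N$, define

$$\Psi(u):=\prod_c\max\{1,u_c\},\qquad\Phi(u):=\sum_{D:\,|D|\ge b}\ \prod_{c\in D}u_c\prod_{c\notin D}(1-u_c)_+.$$

The value $\Phi(u)$ equals $\Psi(u)$ times the probability that at least $b$ of $N$ independent coins succeed, when their success probabilities are $\min\{1,u_c\}$. Hence both maps are continuous and nondecreasing, and $\Phi\le\Psi$. This description extends them monotonically to $[0,\infty]^N$, with $\infty\cdot0=0$.

For a nonnegative function $Y$ of the labels strictly below $o$, write $Y_v$ for the same function evaluated strictly below $v$. Define $\Psi Y:=\Psi((r_cY_c)_c)$, where $c$ ranges over the children of $o$, and define $\Phi Y$ likewise. Under $\mathbb P_0$, the variables $r_c$ and $Y_c$ are all independent. Therefore $\mathbb E_0Y^\alpha\le2$ implies

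$$\mathbb E_0(\Psi Y)^\alpha=\big(\mathbb E_0\max\{1,r_cY_c\}^\alpha\big)^N\le\Big(1+\frac1{2N}\Big)^N\le2.\tag{6}$$

Starting from the constant $1$, the iterates of $\Psi$ increase to a function $\overline Y\ge1$ with $\Psi\overline Y=\overline Y$ and $\mathbb E_0\overline Y^\alpha\le2$. Since $\Phi\overline Y\le\overline Y$, the iterates $\Phi^i\overline Y$ decrease to a function $Y$. It is nondecreasing in every score, satisfies $\mathbb E_0Y^\alpha\le2$, and by continuity obeys $\Phi Y=Y$ almost surely.

**Step 2: The fixed point is nonzero.** Let $z_i:=\mathbb E_0\Phi^i\overline Y$, so that $z_0\ge1$. Suppose $z_i\ge1/2$, and set $p:=4bz_i/N$. This is the mean of $u_c=r_c(\Phi^i\overline Y)_c$. The moment bounds give $p^\alpha\le1/(2N)$, so $p<1$. Also $\mathbb E_0(1-u_c)_+\ge1-p$. By independence and $Np\ge2b$,

$$z_{i+1}\ge\Pr[\mathrm{Bin}(N,p)\ge b]\ge1-e^{-b/4}\ge\tfrac12.$$

Induction and dominated convergence give $z:=\mathbb E_0Y\ge1/2$.

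**Step 3: The joint law.** From now on let $u_c:=r_cY_c$. Draw $\omega$ with density $Y_o/z$ with respect to $\mathbb P_0$. Given $\omega$, grow $T$ from $o$. At each reached vertex $v$, independently choose $D_v=D$, for $|D|\ge b$, with probability

$$\frac1{Y_v}\prod_{c\in D}u_c\prod_{c\notin D}(1-u_c)_+,\tag{7}$$

where $c$ ranges over the children of $v$. Every reached vertex has $Y_v>0$ almost surely, and the probabilities sum to one because $\Phi Y=Y$. This proves (i).

**Step 4: Factorization.** Fix $I$ and compatible child sets as in (iii). Let $O$ consist of the children of vertices in $I$ that lie outside $T$. Multiply (7) over $v\in I$ and by $Y_o/z$. The factors $Y_v$ with $v\in I$ cancel. The joint density of $\omega$ and the conditioning event, with respect to $\mathbb P_0$, is thus

$$\frac1z\prod_{v\in(I\cup\partial I)\setminus\{o\}}r_v\ \prod_{c\in O}(1-u_c)_+\ \prod_{v\in\partial I}Y_v.\tag{8}$$

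The formula remains correct if $Y_v=0$ for some $v\in I$. Indeed, by induction using $\Phi Y=Y$, the product of the factors strictly below $v$ is at most $Y_v$, so (8) vanishes.

The factors of (8) depend on disjoint sets of labels. Conditionally, these sets are therefore independent, with the following laws.

- Each label in $(I\cup\partial I)\setminus\{o\}$ has law $Q_1^{\otimes m}$.
- The labels strictly below $v\in\partial I$ have density $Y_v/z$.
- The labels at and below $c\in O$ have the law $\mathbb P_-$ whose density is proportional to $(1-u_c)_+$. The normalizer is positive because $\mathbb E_0u_c<1$.

Growth below a vertex of $\partial I$ uses only the labels below it. This proves (iii).

Now take $I$ to be the first $i$ levels of $T$ and let $i\to\infty$. Given $T$, its labels are independent with law $Q_1^{\otimes m}$. The labelled subtrees hanging off $T$ are independent of these and of each other, with law $\mathbb P_-$. The density of $\mathbb P_-$ is nonincreasing, so Harris's inequality shows that $\mathbb P_-$ is stochastically dominated by the product law. This proves (ii).

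**Step 5: The posterior.** We have $u+(1-u)_+=\max\{1,u\}$. Dropping the constraint $|D|\ge b$ in (7) therefore gives

$$\Pr[c\in D_v\mid\omega,\ v\in T]\le\frac{u_c}{Y_v}\prod_{c'\ne c}\max\{1,u_{c'}\}.$$

Multiply along the path to a vertex $x$ of depth $j$:

$$Y_o\Pr[x\in T\mid\omega]\le Z_x:=Y_x\prod_{o<v\le x}\Big(r_v\prod_{c\text{ sibling of }v}\max\{1,u_c\}\Big).$$

All factors of $Z_x$ are independent under $\mathbb P_0$. By (6), $\mathbb E_0Z_x^\alpha\le2\cdot(4N)^{-j}2^j$. Summing over the $N^j$ vertices at depth $j$ yields

$$\mathbb E\max_{|x|=j}\Pr[x\in T\mid\omega]\le\frac1z\,\mathbb E_0\max_{|x|=j}Z_x\le2\big(2^{1-j}\big)^{1/\alpha}\le4\cdot2^{-j/\alpha}.$$

This proves (iv). ∎

***Proof of Theorem 1(b).***

**Step 1: Parameters.** Since $\Delta>C(h)$, there is $t>0$ with $h+\Lambda(t)<t\Delta$. Put $b:=\lceil e^{hm}\rceil$ and $N:=\lfloor be^{\Delta m}\rfloor$. The left side of (5) is $O(e^{m(h+\Lambda(t)-t\Delta)})$. Fix $m$ so large that (5) holds and $b\ge3$, and take $(T,\omega)$ from Lemma 2.

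**Step 2: The instance.** Let $\Sigma=\{1,\dots,N\}$. The base model is uniform at the *choice positions* $1,m+1,2m+1,\dots$, and emits the token $1$ elsewhere. Attach to the vertex $(\sigma_1,\dots,\sigma_j)$ the $m$ strings

$$\sigma_11^{m-1}\cdots\sigma_{j-1}1^{m-1}\sigma_j1^i,\qquad0\le i<m.$$

Their scores are the $m$ coordinates of its label. Let $K$ consist of the empty string and the strings attached to vertices of $T$. Give the empty string an independent $Q_1$ score, and all other unattached strings independent $Q_0$ scores.

The language $K$ is prefix-closed. By Lemma 2(ii) and Strassen's theorem, $V$ is a frozen verifier for $K$.

**Step 3: Viability.** From any valid string, let $\nu$ choose uniformly among the $b$ smallest valid tokens at choice positions, and emit $1$ elsewhere. A continuation $y$ contains $j$ choice positions, where $\big|j-|y|/m\big|<1$. If it has positive probability under $\nu$, its probabilities under $\nu$ and $\pi$ are $b^{-j}$ and $N^{-j}$. We have

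$$b^{-j}\le be^{-h|y|},\qquad(N/b)^j\le(N/b)e^{\Delta|y|}.$$

Hence $K^\circ=K$ with $A=N$.

**Step 4: Data and novelty.** Let $I$ consist of $o$ and all vertices with an attached string that is a prefix of a training string. Then $\mathbb E|I|\le1+M$. Reveal $(D_v)_{v\in I}$ to the procedure as well.

For a fixed value of $S_n$, its likelihood given $(T,\omega)$ is determined by these child sets. So Lemma 2(iii) continues to hold after conditioning on $S_n$. The scores of unattached strings carry no information.

Let $\ell\ge m$. The last $\ell$ tokens of a valid $\ell$-novel output contain at least $\lfloor\ell/m\rfloor$ choice positions, each of which enters a vertex outside $I$. The output therefore identifies a vertex of $T$ lying $j:=\lfloor\ell/m\rfloor-1$ levels below some vertex of $\partial I$. Sum Lemma 2(iv) over $\partial I$, which has at most $N|I|$ members. The probability of success is at most

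$$4N(1+M)\,2^{-j/(1+t)}.$$

This has the required form. Enlarging $c'$ covers $\ell<m$.

**Step 5: Guardrails.** If $\widehat K$ is infinite and contained in $K$, then for every $\ell$ it has a first $\ell$-novel member, and that member is valid. Step 4 applies to the rule that outputs this member when it exists. The event therefore has probability at most $c'(1+M)e^{-c\ell}$ for every $\ell$, and so has probability zero. ∎

***Proof of Corollary 1.*** The empty string is valid. Both claims hold on the event $K^\circ\subseteq\widehat K\subseteq K$. ∎

***Verification of Table 1.*** For the binary profile, put $L=\log\frac{1-\eta}\eta$. Then $tL+\log(1-\eta)\le\Lambda(t)\le tL$, which gives $C(h)=L$ in the stated range. For Gaussians, $\Lambda(t)=a^2t(1+t)/2$, and the infimum is attained at $t=\sqrt{2h}/a$. Finally, $\Lambda(t)/t$ decreases to $\mathrm{KL}(Q_1\|Q_0)$ as $t\downarrow0$. ∎

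***Proof of Corollary 2.*** Every $K\in\mathcal L_b$ has $K^\circ=K$ for $h=\log b$, $\Delta=\log(q/b)$ and $A=1$. This gives (a). The hypothesis of (b) provides a $t$ for which (5) holds with $m=1$ and $N=q$. Steps 2, 4 and 5 of the proof of Theorem 1(b) then apply, and the base model is uniform. ∎

***Proof of Proposition 1.*** Part (a) is the binary row of Table 1, which applies because $h\ge\log2$.

**The instance.** For (b), choose $\rho$ with $b/q<\rho<\eta/(1-\eta)$. Grow $K$ from the empty string, retaining each child of a valid string independently with probability $\rho$. Given $K$, draw independent verdicts. The probability of the verdict $1$ is $1-\eta$ on $K$. On invalid children of valid strings it is

$$\eta':=\frac{\eta-\rho(1-\eta)}{1-\rho}\in(0,\eta),$$

and on all other strings it is $\eta$.

Whether or not its parent is valid, a child receives the verdict $1$ with probability $\eta$. We may therefore generate the same pair in the other order. First draw independent $\mathrm{Ber}(\eta)$ verdicts on all nonempty strings. Then retain a child of a valid string with probability $\theta:=\rho(1-\eta)/\eta<1$ if its verdict is $1$, and with probability $\rho\eta/(1-\eta)\le\theta$ otherwise. Hence $\Pr[x\in K\mid V]\le\theta^{|x|}$ for all $x$. Step 5 of the proof of Theorem 1(b) now gives the claim about guardrails.

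**Viability.** We use the subtree recursion of Pakes & Dekking (1991). Let $Z_m:=|K\cap\Sigma^m|$. Since $\rho q>1$, the ratio $\mathbb EZ_m^2/(\mathbb EZ_m)^2$ is bounded. By the Paley–Zygmund inequality, there is $p>0$ with $\Pr[Z_m\ge(\rho q)^m/2]\ge2p$ for all $m$. Since $\rho q>b$, we can fix $m$ with

$$\Pr\big[\mathrm{Bin}(\lceil(\rho q)^m/2\rceil,p)\ge b^m\big]\ge\tfrac12.$$

By induction on $i$, with probability at least $p$ the language $K$ contains a rooted $b^m$-ary tree of $m$-token blocks of depth $i$. These events decrease in $i$. By König's lemma, $K$ contains an infinite such tree with probability at least $p$.

A continuation $y$ contains at least $|y|/m-2$ complete blocks. The uniform law on the tree therefore witnesses viability with $A=b^{2m}$. ∎

### A.2 Proofs for Section 5

***Proof of Proposition 2.*** We modify the proof of Lemma 1. The union bound for Theorem 1(a) is unchanged.

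**Part (a).** Take $f\equiv1$, $g=\lambda$ and $R=Q_1$. Choose $0<\kappa<h$ with $\Delta+\kappa<\mathrm{KL}(Q_1\|Q_0)/(w+1)$. Let $m$ be a multiple of $w+1$, and restrict the products in (2) and in $H$ to indices divisible by $w+1$.

The scores within one product are then independent. So the offspring mean below an invalid string is still at most $1/2$, and the law of large numbers in Step 3 still applies. Step 2 is immediate because $W=1$.

Now let $u\ne u'$ have lengths congruent modulo $m$, with $|u'|\ge|u|$. No score used at $u$ lies strictly below $u'$, while every score used at $u'$ lies at least $w+1$ levels below $u'$. The two sets of scores are thus at distance greater than $w$. Different expansions remain mutually independent, and Steps 3–6 apply.

**Part (b).** Let $L:=\max_{\mathcal S}|\log g|$, and choose $\zeta>0$ with $2L\zeta<\kappa$. Overwriting changes the product in (2) by a factor of at most $J:=e^{2L(\zeta m+A')}$ in either direction, since one overwritten score changes $\log g$ by at most $2L$. Decrease $\zeta$ if necessary so that $4L\zeta<\kappa$, and divide the right side of (2) by $J$.

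An open edge leaving an invalid string is then raw-open in the original sense, so Step 5 is unchanged. An edge entering a valid string is open whenever it satisfies the raw rule with its right side divided by $J^2$. For that rule, (4) loses a factor $J^2$. Since $e^{\kappa m}/J^2\to\infty$, Steps 3, 4 and 6 hold for large $m$. ∎

### A.3 Proofs for Section 6

***Proof of Theorem 2.*** Let $K_0=\{1,\dots,b\}^*$, and let $x$ be the one-token string $q$. For a rooted $b$-ary subtree $T$ of $X$, put $K_T:=K_0\cup xT$. Every member of each of these languages is viable.

Take $V=U$, and suppose the test makes at most $B$ queries on input $x$. Let $\mathsf P_0$ and $\mathsf P_T$ be the laws of its transcript and coins under $K_0$ and $K_T$. Let $N_T$ count the distinct queried strings in $xT$. The chain rule gives

$$\mathrm{KL}(\mathsf P_T\|\mathsf P_0)=\mathsf E_T[N_T]\,\mathrm{KL}(Q_1\|Q_0),\qquad\mathrm{KL}(\mathsf P_0\|\mathsf P_T)=\mathsf E_0[N_T]\,\mathrm{KL}(Q_0\|Q_1).$$

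By data processing applied to the decision, the first divergence is at least $\frac34\log(1/\gamma)-\log2\ge\frac14\log(1/\gamma)$. Thus $B=\Omega(\log(1/\gamma))$.

In the same way, the second divergence is at least $\frac14\log(1/\beta)$ for every $T$. Choose $T$ by giving each of its vertices a uniformly random set of $b$ children. The law $\mathsf P_0$ does not depend on $T$, and a fixed string $j$ levels below $x$ lies in $xT$ with probability $(b/q)^j$. The average of $\mathsf E_0[N_T]$ over $T$ is therefore at most

$$\sum_{j\ge0}\min\{B,q^j\}(b/q)^j=O\big(B^{\log b/\log q}\big),$$

as one sees by splitting the sum at $j=\log_qB$. Since $\log q/\log b=1+\Delta/h$, we obtain $B=\Omega(\log^{1+\Delta/h}(1/\beta))$. The two bounds together prove the theorem. ∎

***Proof of Corollary 3.*** Apply Lemma 1 with the given $\beta$ and with $\gamma=\frac\delta2(2q)^{-|x|}$. Then take a union bound over the invalid strings. ∎
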